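# HC-GAN: Global Convergence of GAN Training Through a Hidden Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Most convergence guarantees for GAN training are local or are tied to special data. The coupled loss CP-GAN is known to have a global Lyapunov function, but only when the discriminator is linear and each generated sample is assigned its true sample in advance. In this work we remove both restrictions by adding one term to each player's loss. True and generated samples are paired independently, yet the Lyapunov function behaves as if each generated sample had been given its optimal-transport partner. We prove three results for simultaneous stochastic gradient descent. With a kernel discriminator, it recovers any finite data set exactly, from every initial point and for every ratio of learning rates. With a kernel generator as well, it converges to any smooth positive density on a ball. With two wide two-layer networks, all of whose weights are trained, it learns every distribution on a ball to Wasserstein error $\varepsilon$, in time polynomial in $1/\varepsilon$ for fixed dimension.

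## 1 Introduction

A GAN (Goodfellow et al., 2014) is trained by letting a generator and a discriminator take gradient steps against each other. The basic question is whether this process reaches the data distribution. Since the game is not convex-concave, the general results describe only a neighborhood of the solution (Nagarajan & Kolter, 2017; Mescheder et al., 2018; Huang et al., 2024).

Existing global results restrict the problem in one of three ways. Some treat special data families or linear discriminators (Gemp & Mahadevan, 2018; Lei et al., 2020; Balaji et al., 2021; Allen-Zhu & Li, 2023). Some optimize over mixtures of generators (Grnarova et al., 2018; Domingo-Enrich et al., 2020). Others move a continuum of particles against an exactly optimal discriminator. In that setting, global convergence is known for the Coulomb kernel (Boufadène & Vialard, 2025; Chizat et al., 2026), and for gradient-penalized kernels under an additional regularity condition (Tian et al., 2026).

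Our starting point is the paper [CPGAN]; see also its later version, Sun et al. (2020). Its authors couple each generated point $y_i$ with a true point $x_i$. For a linear discriminator with weight $w$, they show that

$$V=\tfrac12\|w\|^2+\tfrac12\sum_i|y_i-x_i|^2\tag{1}$$

never increases, and they ask for other losses with a Lyapunov function. Two obstacles separate their result from a convergence theorem. A linear discriminator cannot identify a distribution. Moreover, training draws its pairs at random, so no fixed pairing is available.

**Our contributions.** We overcome both obstacles with a loss that we call HC-GAN (hidden-coupling GAN). Its Lyapunov function uses a pairing that appears only in the proof.

- We show that a change of loss is needed. If (1) is a Lyapunov function for a GAN that treats generated points symmetrically, then complete mode collapse is stable (Proposition 1).
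- For any finite data set, the last iterate of HC-GAN converges almost surely to the data, from every initial point and for every learning-rate ratio (Theorem 1). With a suitable discriminator, the time is polynomial in the number of points, the dimension and the inverse separation (Proposition 2).
- For any smooth positive density on a ball, a fixed loss and one pair of samples per step give exact convergence (Theorem 2).
- A pair of wide two-layer networks, trained simultaneously with one step size, learns every distribution on a ball (Theorem 3). We know of no published guarantee of this generality for a neural generator trained against a neural discriminator.

**Outline.** Section 2 presents the loss and Section 3 the training model. Section 4 examines existing GANs, Section 5 analyzes HC-GAN, and Section 6 states the limitations. The proofs are in the appendices.

## 2 Problem Setup and New Loss

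### 2.1 Coupling GAN

The data law $\mu$ and the latent law $\gamma$ are supported in the closed unit ball $\mathbb B\subset\mathbb R^d$. Draw $x\sim\mu$ and $z\sim\gamma$ independently, and let $y=G(z)$. In CP-GAN, the discriminator $f$ minimizes $\mathbb E\log(1+e^{f(y)-f(x)})$ and the generator $G$ minimizes $\mathbb E\log(1+e^{f(x)-f(y)})$. This is also the relativistic loss of Jolicoeur-Martineau (2018). We use the rescaled form

$$\ell_\beta(s)=\frac2\beta\log\frac{1+e^{\beta s}}2\quad(\beta>0),\qquad \ell_0(s)=s.$$

Since $\ell_\beta'(s)=1+\tanh(\beta s/2)$, we have $0\le\ell_\beta'\le2$ and $|\ell_\beta'(s)-1|\le\beta|s|/2$.

### 2.2 Hidden-Coupling GAN

Define the *tangent defect*

$$\Delta_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

For $\kappa\ge0$ and $\alpha\in(0,1]$, the HC-GAN losses of one pair are

$$L^D=\ell_\beta\big(f(y)-f(x)\big)+\kappa\Big[\Delta_f(x,y)-\frac\alpha2|x-y|^2\Big]_+,\tag{2a}$$

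$$L^G=\ell_\beta\big(f(x)-f(y)\big)+\frac12|y-z|^2.\tag{2b}$$

After rescaling $f$, the parameter $\beta$ sets the weight of the transport cost $|y-z|^2$ relative to the CP-GAN loss.

The penalty comes from the proof that (1) decreases, which uses linearity only through the identity $\Delta_f(x_i,y_i)=0$. We do not know the right partner of $y$, so we penalize the defect for every candidate. Informally, if a missing mode has a high score, the gradient at each generated sample must point toward it.

The transport cost is not new. With $\beta=\kappa=0$, (2) is the maximin problem of neural optimal transport (Makkuva et al., 2020; Rout et al., 2022), and Lin et al. (2025) add the same cost to the relativistic loss. It is implicit in Makkuva et al. that the maximin problem is convex-concave in function space if $\frac12|u|^2-f(u)$ is constrained to be convex. We impose no such constraint, and our game is not convex-concave. The closest penalty that we know is the expectile penalty of Buzun et al. (2024), which also acts on independent pairs. It compares function values only, whereas our argument needs the gradient term. None of these works proves convergence of the training dynamics.

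## 3 Training Model for Multi-Mode Generation

Write the two players in terms of their last layers,

$$f(u)=\langle w,\Phi(u)\rangle,\qquad G(z)=W\Psi(z).$$

The features take values in Hilbert spaces. We assume that $\Psi$ is bounded, that $f$ is $C^1$, and that $\nabla f(u)$ is a bounded linear function of $w$. The norm of $W$ is the Hilbert–Schmidt norm.

Each step draws one fresh independent pair $(x,z)$ and updates both players at once:

$$w_{t+1}=\Pi_D\big(w_t-\tau\eta_t\nabla_wL^D\big),\qquad W_{t+1}=\Pi_G\big(W_t-\eta_t\nabla_WL^G\big).\tag{3}$$

Here $\tau>0$ is the learning-rate ratio, and the derivative of $[\cdot]_+$ at $0$ is taken to be $0$. The maps $\Pi_D,\Pi_G$ project onto closed convex feasible sets, which are the whole spaces unless stated otherwise. Initial points are feasible. We call positive step sizes *standard* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

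The simplest instance is the Micro-GAN of [CPGAN], with latent codes attached.

**Definition 3.1.** In the *Micro-GAN*, $\mu$ is uniform on distinct points $x_1,\dots,x_n$, and $\gamma$ is uniform on distinct points $z_1,\dots,z_n$. The generator parameter is $W=(y_1,\dots,y_n)$, with $G(z_i)=y_i$.

**Definition 3.2.** A kernel $k(u,v)=\int e^{i\langle\omega,u-v\rangle}\varrho(\omega)\,d\omega$ is *admissible* if $\varrho$ is even, continuous and positive, and $\int(1+|\omega|^2)\varrho<\infty$. Its discriminator has features $\Phi(u)=k(u,\cdot)$.

Examples are Gaussian kernels of any bandwidth, and sufficiently smooth Matérn and compactly supported Wendland kernels (Wendland, 2005).

## 4 Analysis of Existing GANs

### 4.1 Linear CP-GAN Has Stable Wrong Equilibria

For $d=1$, the dynamics studied in [CPGAN] are

$$\dot w=\sum_i\frac{x_i-y_i}{1+e^{w(x_i-y_i)}},\qquad \dot y_i=\frac{w}{1+e^{w(y_i-x_i)}}.\tag{4}$$

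They approach the set $\{w=0,\ \sum y_i=\sum x_i\}$. Claim 5.3 of that paper states that the undesired points of this set are unstable. Its Jacobian contains a sign error, and the opposite is true.

**Claim 4.1.** *Every point with $w=0$, $\sum y_i=\sum x_i$ and $(y_i)\ne(x_i)$ is Lyapunov stable for (4).*

### 4.2 Symmetric Losses

Consider a continuous-time training rule in the Micro-GAN that commutes with permutations of the $y_i$. This covers the mean dynamics of JS-GAN, WGAN-GP and CP-GAN with independent pairs, for any discriminator. Let $\bar x$ be the mean of the data.

**Proposition 1.** *Suppose that, for some $w^\circ$, the function $\frac1{2\tau}\|w-w^\circ\|^2+\frac12\sum|y_i-x_i|^2$ is non-increasing along all trajectories. Then the collapsed state $(w^\circ,\bar x,\dots,\bar x)$ is a Lyapunov stable equilibrium.*

### 4.3 The Transport Cost Alone

The transport cost breaks this symmetry, but it is not sufficient.

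**Claim 4.2.** *Let $n=1$ and $\kappa=0$. Use an admissible kernel whose support radius is less than $|x_1-z_1|$. If $w_0=0$ and $y_1$ starts at $z_1$, then $y_1$ never moves.*

## 5 Analysis of HC-GAN

### 5.1 A Lyapunov Function with a Hidden Coupling

Fix feasible reference weights $(w^\circ,W^\circ)$, with associated functions $f^\circ$ and $G^\circ$. Set

$$V=\frac1{2\tau}\|w-w^\circ\|^2+\frac12\|W-W^\circ\|^2,$$

$$\xi=\langle\nabla_wL^D,w-w^\circ\rangle+\langle\nabla_WL^G,W-W^\circ\rangle .$$

Projections are non-expansive, so

$$V_{t+1}\le V_t-\eta_t\xi_t+\frac{\eta_t^2}2\big(\tau\|\nabla_wL^D\|^2+\|\nabla_WL^G\|^2\big).\tag{5}$$

Write $H_f(z,u)=\frac12|u-z|^2-f(u)$. In the next lemma, the map $T$ is the hidden coupling. The algorithm never uses it.

**Lemma 1.** *Let $\beta=0$, and let $T$ be any map with $T_\#\gamma=\mu$. Suppose $\nabla^2f^\circ\preceq\alpha I$ on a convex set containing $\mathbb B$ and the generator outputs. Then, with $y=G(z)$,*

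$$\mathbb E\xi\ \ge\ \mathbb E\big[H_{f^\circ}(z,y)-H_{f^\circ}(z,T(z))\big]-\mathcal R_{\rm pair}-\mathcal R_{\rm fit},$$

*where*

$$\mathcal R_{\rm pair}=\mathbb E\Big[\Delta_f(T(z),y)-\tfrac12|T(z)-y|^2\Big]-\kappa\,\mathbb E\Big[\Delta_f(x,y)-\tfrac\alpha2|x-y|^2\Big]_+,$$

$$\mathcal R_{\rm fit}=\mathbb E\big[\,|y-z-\nabla f(y)|\;|G^\circ(z)-T(z)|\,\big].$$

No convexity or optimality is required of the current discriminator $f$. When both remainders are non-positive, we obtain exact convergence. Let $\mathcal E_t=\|G_t-T\|^2_{L^2(\gamma)}$.

**Lemma 2.** *Let $\beta=0$ and $T_\#\gamma=\mu$. Suppose there are $c,A>0$ with $1-c\le\alpha$ such that:*

*(i) $G^\circ(z)=T(z)$ and $\nabla f^\circ(T(z))=T(z)-z$ for $\gamma$-almost every $z$;*

*(ii) $\nabla^2f^\circ\preceq(1-c)I$ on a convex set containing $\mathbb B$ and all feasible generator outputs;*

*(iii) at all feasible weights, $\mathcal R_{\rm pair}\le0$ and $\tau\|\nabla_wL^D\|^2+\|\nabla_WL^G\|^2\le A(1+V)$.*

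*Then standard step sizes give $\mathcal E_t\to0$ almost surely. The constant step $\eta=(AK)^{-1/2}$ gives*

$$\frac1K\sum_{t<K}\mathbb E\,\mathcal E_t\le\frac{4(1+V_0)}c\sqrt{\frac AK}.\tag{6}$$

### 5.2 Exact Recovery of Finite Data

In the Micro-GAN, let $\sigma$ be the permutation minimizing $\sum_i|z_i-x_{\sigma(i)}|^2$. It is unique for almost every choice of latent codes, because ties lie on finitely many hyperplanes.

**Theorem 1 (finite data).** *Consider the Micro-GAN with any $n$ and $d$, and suppose $\sigma$ is unique. Use any admissible kernel, $\kappa\ge n$, $\alpha=1$, $\beta=0$, and standard step sizes. For every $\tau>0$ and every initial point, almost surely*

$$y_i(t)\to x_{\sigma(i)}\quad\text{for all }i.$$

The initial point may be completely collapsed, and the initial discriminator is arbitrary. No hyperparameter depends on the positions of the data.

The constants in (6) depend on the kernel. The next result shows that they need not be exponential. Write $u=(s,v)\in\mathbb R\times\mathbb R^{d-1}$, and consider the discriminators

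$$f(s,v)=a(s)+\langle b(s),v\rangle+r|v|^2,\tag{7}$$

with weights $w=(a,b,r)\in H^2(-1,1)\times H^2(-1,1)^{d-1}\times\mathbb R$.

**Proposition 2 (polynomial time).** *Suppose the first coordinates of $x_1,\dots,x_n$ are increasing, with gaps at least $\delta\in(0,1]$. Use (7) with $z_i=(i/n,0)$, $\kappa=n$, $\alpha=\tau=1$ and $\beta=0$, and project each $y_i$ onto $\mathbb B$. Start from $w_0=0$ and any $y_i\in\mathbb B$. Then a constant step size depending only on $\delta$ and $K$ gives*

$$\frac1K\sum_{t<K}\frac1n\sum_i\mathbb E|y_i(t)-x_i|^2\le\frac{C\delta^{-C}}{\sqrt K},$$

*where $C$ is an absolute constant.*

The ordering is only a labeling, which the algorithm does not see. After a random rotation, any data set satisfies the assumption with $\delta=\min_{i\ne j}|x_i-x_j|/(Cn^2\sqrt d)$, with probability at least $0.9$.

### 5.3 Exact Convergence for Smooth Densities

If $\mu$ has a density, the partner $T(z)$ is sampled with probability zero. A finite penalty still dominates its defect, provided that we leave a margin $\alpha<1$.

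**Theorem 2 (smooth densities).** *Let $\gamma$ be uniform on $\mathbb B$, and let $\mu$ have a positive $C^\infty$ density on $\mathbb B$. Let $f$ and the coordinates of $G$ range over the reproducing kernel space $H^s(\mathbb R^d)$, where $s>d/2+3$. Take $\beta=0$, and let $\Pi_D$ project onto $\{\|w\|\le R\}$.*

*There are $\alpha_0<1$ and $R_0$ with the following property. If $\alpha\in[\alpha_0,1)$, $R\ge R_0$, and $\kappa\ge\kappa_0(\mu,s,\alpha,R)$, then for every $\tau>0$, every initial point and standard step sizes,*

$$W_2\big((G_t)_\#\gamma,\mu\big)^2\le\|G_t-T\|^2_{L^2(\gamma)}\to0\quad\text{almost surely}.$$

*Here $T$ is the optimal transport map from $\gamma$ to $\mu$. The rate (6) also holds.*

The density may have any number of modes.

### 5.4 Neural Networks Learn Every Distribution

Finally, consider

$$f(u)=\frac1{\sqrt m}\sum_{k=1}^mw_k\tanh(\langle a_k,u\rangle+b_k),\qquad G(z)=\frac1{\sqrt m}\sum_{k=1}^mW_k\tanh(\langle a_k',z\rangle+b_k').$$

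The hidden weights are initialized independently and uniformly, in $[-M_D,M_D]$ for $f$ and in $[-M_G,M_G]$ for $G$. The output weights start anywhere in the centered balls of radii $R_D$ and $R_G$, and are projected onto these balls. **All** weights take simultaneous stochastic gradient steps on (2), with one step size $\eta$ and with $\alpha=1$.

**Theorem 3 (arbitrary data).** *Let $\gamma$ be uniform on $\mathbb B$ and let $\varepsilon\in(0,1/2)$. There are*

$$M_D,\ M_G,\ R_D,\ R_G,\ \kappa,\ \beta_0^{-1},\ \eta^{-1},\ K,\ m_0\ \le\ \varepsilon^{-C_d},$$

*depending only on $d$ and $\varepsilon$, with the following property. For every probability measure $\mu$ on $\mathbb B$, every $\beta\in[0,\beta_0]$ and every width $m\ge m_0$,*

$$\frac1K\sum_{t<K}\mathbb E\,W_1\big((G_t)_\#\gamma,\mu\big)\le\frac1K\sum_{t<K}\mathbb E\,\|G_t-T\|_{L^1(\gamma)}\le\varepsilon,$$

*where $T$ is the optimal transport map from $\gamma$ to $\mu$.*

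The data may be discrete, disconnected or supported on a manifold. The guarantee concerns the single generator at a uniformly random step. Since $\beta>0$ is allowed, it covers the non-saturating logistic loss of CP-GAN with our two additional terms.

## 6 Limitations

Our theorems concern the modified loss (2). They do not show that the original CP-GAN converges. The exact results use $\beta=0$, and Theorems 2 and 3 use a latent space of dimension $d$. Theorem 3 operates in the lazy regime (Chizat et al., 2019) and does not control the last iterate.

The constants in Theorems 2 and 3 deteriorate rapidly with $d$. For Theorem 3 some deterioration is unavoidable, since learning an arbitrary distribution requires at least of order $\varepsilon^{-d}$ samples (Singh & Póczos, 2018). We have not optimized $C_d$, and we report no experiments.

## A Proofs in Section 4

### A.1 Proof of Claim 4.1

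Let $s=\sum(y_i-x_i)$. The vector $(\dot w,\dot s)$ is smooth in the state and vanishes when $w=s=0$. It therefore equals $B\,(w,s)^\top$ for a continuous matrix function $B$. At the given equilibrium,

$$B=\begin{pmatrix}-\frac14\sum(y_i-x_i)^2&-\frac12\\[2pt] \frac n2&0\end{pmatrix}.$$

The trace is negative and the determinant is positive. Hence $(w,s)$ decays exponentially while the state remains in a small neighborhood. Since $|\dot y_i|\le|w|$, the total displacement during that time is $O(|w(0)|+|s(0)|)$. A trajectory that starts close enough never leaves the neighborhood. ∎

### A.2 Proof of Proposition 1

By symmetry, the function remains non-increasing when the $x_i$ are permuted. Its average over all permutations is

$$\frac1{2\tau}\|w-w^\circ\|^2+\frac12\sum_i|y_i-\bar x|^2+\text{constant}.$$

Thus the weighted distance to the collapsed state never increases. ∎

### A.3 Proof of Claim 4.2

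As long as $y_1=z_1$, the discriminator is a multiple of $k(x_1,\cdot)-k(z_1,\cdot)$. The first term vanishes near $z_1$, and the second is even about $z_1$. So $\nabla f(z_1)=0$, and the generator gradient is zero. ∎

## B Proofs in Section 5.1

### B.1 Proof of Lemma 1

Let $x^*=T(z)$ and $P(w)=[\Delta_f(x,y)-\frac\alpha2|x-y|^2]_+$. The function $P$ is convex in $w$, and Taylor's formula gives $P(w^\circ)=0$. Therefore

$$\langle\nabla_wL^D,w-w^\circ\rangle\ge f(y)-f(x)-f^\circ(y)+f^\circ(x)+\kappa P(w).\tag{8}$$

Let $v=y-z-\nabla f(y)$. Then

$$\langle\nabla_WL^G,W-W^\circ\rangle=\langle v,y-G^\circ(z)\rangle\ge\langle v,y-x^*\rangle-|v|\,|G^\circ(z)-x^*|.\tag{9}$$

Expanding the squares and using the definition of $\Delta_f$ gives

$$\langle v,y-x^*\rangle=\tfrac12|y-z|^2-\tfrac12|x^*-z|^2+f(x^*)-f(y)-\Big(\Delta_f(x^*,y)-\tfrac12|x^*-y|^2\Big).$$

Add (8) and (9), and take expectations. The terms $f(y)$ cancel. Since $x$ and $x^*$ have the same law, the terms $f(x)$ and $f(x^*)$ also cancel, and $f^\circ(x)$ may be replaced by $f^\circ(x^*)$. What remains is the stated inequality. ∎

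### B.2 Proof of Lemma 2

By (i) and (ii), $H_{f^\circ}(z,\cdot)$ is $c$-strongly convex and has zero gradient at $T(z)$. Also $\mathcal R_{\rm fit}=0$. Write $\mathbb E_t$ for the expectation given the past. Lemma 1 gives $\mathbb E_t\xi_t\ge\frac c2\mathcal E_t$.

This is an inequality of Minty type, and the remaining argument is standard (compare Mertikopoulos et al., 2019). With $U_t=1+V_t$, inequality (5) yields

$$\mathbb E_tU_{t+1}\le\big(1+\tfrac A2\eta_t^2\big)U_t-\tfrac c2\eta_t\mathcal E_t.\tag{10}$$

We use the theorem of Robbins & Siegmund (1971): if non-negative adapted sequences satisfy $\mathbb E_tU_{t+1}\le(1+a_t)U_t-Z_t$ with $\sum a_t<\infty$, then almost surely $U_t$ converges and $\sum Z_t<\infty$. So, almost surely, the weights stay bounded and $\sum\eta_t\mathcal E_t<\infty$.

It follows that $\liminf\mathcal E_t=0$, and that $|\mathcal E_{t+1}-\mathcal E_t|\le C\eta_t$ for a finite random $C$. Suppose $\limsup\mathcal E_t>2a>0$. Then $\mathcal E_t$ passes from above $2a$ to below $a$ infinitely often. Each passage contributes at least $a^2/C$ to $\sum\eta_t\mathcal E_t$, a contradiction.

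For $\eta=(AK)^{-1/2}$, inequality (10) gives $\mathbb EU_t\le e^{1/2}U_0$ for $t\le K$. Summing (10) then gives $\frac c2\eta\sum_{t<K}\mathbb E\mathcal E_t\le2U_0$, which is (6). ∎

## C Proofs in Section 5.2

In the Micro-GAN, $T(z)$ is one of the $n$ data points. Hence every function $h$ satisfies $h(T(z))\le n\,\mathbb E_x[h(x)]_+$. For $\kappa\ge n$ and $\alpha=1$, this gives $\mathcal R_{\rm pair}\le0$.

### C.1 Proof of Theorem 1

Relabel the data so that $\sigma$ is the identity. Set $T(z_i)=x_i$ and $W^\circ=(x_1,\dots,x_n)$.

Admissibility gives $|f(u)|+|\nabla f(u)|\le C\|w\|$ for all $u$. Thus

$$\|\nabla_wL^D\|\le C(1+\kappa)(1+|y|),\qquad \|\nabla_WL^G\|\le|y|+1+C\|w\|.$$

So condition (iii) of Lemma 2 holds for any $w^\circ$. It remains to construct $f^\circ$.

**Step 1: a strongly convex interpolant.** We adapt the construction of Rockafellar (1966). Because the optimal permutation is unique, every directed cycle on at least two distinct indices has negative total weight under the edge weights $\langle z_i,x_j-x_i\rangle$. Choose $c\in(0,1/4)$ so small that this remains true for

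$$a_{ij}=\langle z_i,x_j-x_i\rangle+2c|x_j-x_i|^2 .$$

Let $b_j$ be the largest weight of a walk ending at $j$, including the empty walk. It is finite, and $b_j\ge b_i+a_{ij}$. Define

$$q_i(u)=b_i+\langle z_i,u-x_i\rangle+c|u-x_i|^2.$$

Then $q_i(x_j)<q_j(x_j)$ for $i\ne j$. For large $b$, the function

$$\psi=\max\{q_1,\dots,q_n,\tfrac12|u|^2-b\}$$

equals $q_j$ near $x_j$. It is $2c$-strongly convex, and it equals $\frac12|u|^2-b$ outside a compact set.

Convolve $\frac12|u|^2-b-\psi$ with an even mollifier of small radius. This preserves the gradient at each $x_i$, because the gradient is affine nearby. We obtain $g\in C_c^\infty$ with

$$\nabla g(x_i)=x_i-z_i,\qquad \nabla^2g\preceq(1-2c)I.$$

**Step 2: passing to the kernel space.** For $h\in C_c^\infty$, let $h^M$ be obtained by restricting its Fourier transform to $\{|\omega|\le M\}$. Since $\varrho$ is bounded below on this set, $h^M$ belongs to the kernel space. As $M\to\infty$, $h^M\to h$ uniformly on $\mathbb R^d$, together with two derivatives.

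Choose $h_1,\dots,h_{nd}\in C_c^\infty$ whose gradient vectors $(\nabla h_l(x_i))_{i\le n}$ form a basis of $\mathbb R^{nd}$. For large $M$, there are unique coefficients $\lambda_l$ such that $f^\circ=g^M+\sum_l\lambda_lh_l^M$ satisfies $\nabla f^\circ(x_i)=x_i-z_i$ for all $i$. These coefficients tend to zero as $M\to\infty$. Hence $\nabla^2f^\circ\preceq(1-c)I$ on $\mathbb R^d$ for large $M$, and Lemma 2 applies. ∎

### C.2 Proof of Proposition 2

Write $x_i=(s_i,v_i)$, and note that $n\le1+2/\delta$. The numbers $i/n-s_i/(4n)$ are increasing. Join them by smooth monotone steps of width $\delta$, and add $s/(4n)$. This gives the derivative of a function $h$ with

$$h'(s_i)=i/n,\qquad h''\ge1/(4n),\qquad h(0)=0.$$

Using disjoint bumps of width $\delta$, choose a smooth curve $p$ with $p(s_i)=v_i$, $|p|\le1$, $|p'|\le C/\delta$ and $|p''|\le C/\delta^2$. Let

$$\psi(s,v)=h(s)+c|v-p(s)|^2 .$$

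Then $\nabla\psi(x_i)=z_i$. On $\mathbb B$, the second derivative of $\psi$ in direction $(\dot s,\dot v)$ is

$$h''\dot s^2+2c|\dot v-p'\dot s|^2-2c\langle v-p,p''\rangle\dot s^2\ \ge\ \Big(\frac1{4n}-\frac{Cc}{\delta^2}\Big)\dot s^2+c|\dot v|^2 .$$

Taking $c$ to be a small absolute multiple of $\delta^2/n$ gives $\nabla^2\psi\succeq cI$.

The function $f^\circ=\frac12|u|^2-\psi$ has the form (7), with

$$a=\tfrac12s^2-h-c|p|^2,\qquad b=2cp,\qquad r=\tfrac12-c.$$

So $\|w^\circ\|\le C\delta^{-C}$. On $\mathbb B$ we have $|f|+|\nabla f|\le C\|w\|$, with $C$ independent of $d$. Thus Lemma 2 applies with $T(z_i)=x_i$, and $A$, $V_0$ and $1/c$ are all at most $C\delta^{-C}$. The result follows from (6).

For the remark on rotations, the first coordinate of a uniform unit vector lies in $[-t,t]$ with probability at most $Ct\sqrt d$. A union bound over pairs completes the argument. ∎

## D Proof of Theorem 2

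We verify the conditions of Lemma 2. The gradient bound in (iii) follows from Sobolev embedding, as in Appendix C.1.

### D.1 The Reference Pair

We use the regularity theorem of Caffarelli (1996) and Urbas (1997). For positive $C^\infty$ densities on $\mathbb B$, the optimal map from $\mu$ to $\gamma$ is a diffeomorphism $\nabla\psi_0$ of $\mathbb B$, where $\psi_0\in C^\infty(\mathbb B)$ has positive definite Hessian. (For $d=1$ this is elementary.) Its inverse $T$ extends to a map in $C_c^\infty$, which we take as $G^\circ$.

Extend $\psi_0$ smoothly to a ball of radius $1+r_0$ on which its Hessian remains positive definite. Let

$$h(u)=\tfrac12|u|^2+\int_0^{|u|}\chi(t)\,dt-b,$$

where $\chi\in C_c^\infty(1,\infty)$, $\chi\ge0$ and $\chi'\ge-\frac12$. Then $\nabla^2h\succeq\frac12I$. First choose $b$ so that $h<\psi_0-1$ on $\mathbb B$. Then choose $\chi$ so that $h>\psi_0+1$ on $\{|u|=1+r_0\}$.

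Let $\vartheta$ be smooth and convex, with $\vartheta(t)=[t]_+$ for $|t|\ge1$. Set $\psi=h+\vartheta(\psi_0-h)$ on the larger ball, and $\psi=h$ outside it. This function is smooth and equals $\psi_0$ near $\mathbb B$. On the larger ball,

$$\nabla^2\psi\succeq\vartheta'\,\nabla^2\psi_0+(1-\vartheta')\,\nabla^2h.$$

Hence $\nabla^2\psi\succeq cI$ on $\mathbb R^d$ for some $c\in(0,\frac12]$.

The function $\frac12|u|^2-\psi$ is constant outside a compact set. Subtracting this constant gives $f^\circ\in C_c^\infty$ satisfying (i) and (ii). Take $\alpha_0=1-c$ and $R_0=\|f^\circ\|_{H^s}$.

### D.2 A Finite Penalty Dominates the Hidden Defect

It remains to prove that, for $\|w\|\le R$, $x^*\in\mathbb B$ and $y\in\mathbb R^d$,

$$\Delta_f(x^*,y)-\tfrac12|x^*-y|^2\le\kappa_0\,\mathbb E_x\Big[\Delta_f(x,y)-\tfrac\alpha2|x-y|^2\Big]_+.\tag{11}$$

By Sobolev embedding, some $M=CR$ bounds both $\nabla^2f$ and its Lipschitz constant. For $x\ne y$, put $e_x=(x-y)/|x-y|$. Then $\Delta_f(x,y)=\frac12|x-y|^2q(x)$, where

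$$q(x)=2\int_0^1(1-t)\,e_x^\top\nabla^2f\big(y+t(x-y)\big)e_x\,dt.$$

We may assume that the left side of (11) is positive, so that $q(x^*)>1$. Let $l=|x^*-y|$ and $e=e_{x^*}$. The left side is at most $Ml^2/2$.

Fix $r\in(0,\frac14]$ with $10Mr\le(1-\alpha)/2$. If $l\ge r/2$, set $x'=x^*$. Otherwise set $x'=x^*\pm re$, choosing the sign so that $\langle\pm e,x^*\rangle\le0$. In both cases,

$$x'-y=l'e\ \text{ with }\ |l'|\ge\max\{l,r/2\},\qquad |x'|\le1+r^2/2.$$

For every $x$ with $|x-x'|\le r^2$, it follows that

$$|x-y|\ge l/2,\qquad |x-x^*|\le2r,\qquad |e_x-\operatorname{sgn}(l')e|\le2r^2/|l'|\le4r.$$

Hence $|q(x)-q(x^*)|\le10Mr$, and the bracket on the right of (11) is at least $(1-\alpha)l^2/16$.

The set of these $x$ contains a ball of radius $r^2/4$ inside $\mathbb B$. Its $\mu$-measure is therefore at least some $p>0$, independent of $f$, $x^*$ and $y$. So (11) holds with $\kappa_0=8M/((1-\alpha)p)$. This gives $\mathcal R_{\rm pair}\le0$ for $\kappa\ge\kappa_0$, and Lemma 2 proves the theorem. ∎

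## E Proof of Theorem 3

In this appendix, $C$ depends only on $d$. A quantity is called *polynomial* if it is at most $\varepsilon^{-C}$, uniformly in $\mu$ and $m$. The norm $\|\cdot\|_{C^j}$ is the largest supremum of the operator norms of the derivatives of order at most $j$.

By Brenier (1991), $T=\nabla\varphi$ for a convex function $\varphi$. Since $\mu$ is supported in $\mathbb B$, we may take $\varphi$ to be $1$-Lipschitz on $\mathbb R^d$, with $\varphi(0)=0$. The map $T$ need not be continuous, so we first find a substitute for strong convexity.

### E.1 A Gap That Controls the Error

Define

$$\psi(u)=\max_{|z|\le2}\{\langle z,u\rangle-\varphi(z)\},\qquad f^*(u)=\min\{\tfrac12|u|^2-\psi(u)-1,\ 0\}.$$

The function $\psi$ is $2$-Lipschitz, and $0\le\psi(u)\le2|u|+2$. Hence $f^*$ is supported in $6\mathbb B$, and it is bounded and Lipschitz with absolute constants. Moreover,

$$\tfrac12|u|^2-f^*=\max\{\psi+1,\tfrac12|u|^2\}$$

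is convex, and it equals $\psi+1$ on $\mathbb B$. For a generator $G$, set

$$S(G)=\mathbb E_z\big[H_{f^*}(z,G(z))-H_{f^*}(z,T(z))\big].$$

The next lemma is in the spirit of the stability estimates in Gigli (2011), but it needs no regularity of $T$.

**Lemma 3.** *We have $S(G)\ge0$ and $\|G\|^2_{L^2(\gamma)}\le C(1+S(G))$. For every $h\in(0,1]$,*

$$\|G-T\|_{L^1(\gamma)}\le C\big(h+S(G)/h\big).$$

*Proof.* The second claim follows from $H_{f^*}(z,u)\ge\frac12|u-z|^2$ and $H_{f^*}(z,T(z))\le C$.

For almost every $z\in\mathbb B$, we have $\psi(T(z))=\langle z,T(z)\rangle-\varphi(z)$. Therefore

$$H_{f^*}(z,u)-H_{f^*}(z,T(z))\ge\Gamma(z,u):=\varphi(z)+\psi(u)-\langle z,u\rangle\ge0.$$

Let $e_j$ be a coordinate vector. The definition of $\psi$ and the convexity of $\varphi$ give

$$\pm hu_j\le\varphi(z\pm he_j)-\varphi(z)+\Gamma(z,u),\qquad \mp hT_j(z)\le\varphi(z\mp he_j)-\varphi(z).$$

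Adding these inequalities,

$$h|u_j-T_j(z)|\le\varphi(z+he_j)-2\varphi(z)+\varphi(z-he_j)+\Gamma(z,u).$$

The second difference is non-negative. Its integral along any line parallel to $e_j$ is at most $2h^2$, because the slope of $\varphi$ increases by at most $2$. Put $u=G(z)$, integrate over $\mathbb B$, and sum over $j$. ∎

### E.2 Approximation on the Whole Space

The following is a variant of the Fourier construction of Barron (1993). It holds on all of $\mathbb R^d$, which lets us fix the discriminator's scale before we know the range of the generator.

**Lemma 4.** *Let $g$ be smooth and supported in $7\mathbb B$, with $\|g\|_{C^{d+4}}\le N$. For $M\ge2$, there is a function $\lambda$ on $Q=[-M,M]^{d+1}$ with $|\lambda|\le CN$ and*

$$\Big\|g-\int_Q\lambda(a,b)\tanh(\langle a,\cdot\rangle+b)\,da\,db\Big\|_{C^2(\mathbb R^d)}\le CN/M.$$

*Proof.* Write $g(u)=\int\hat g(a)e^{i\langle a,u\rangle}da$, where $|\hat g(a)|\le CN(1+|a|)^{-d-4}$. Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and write $\chi(s)=\int\hat\chi(t)e^{its}dt$. Let

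$$c_0=\int\operatorname{sech}^2(v)e^{-iv}dv=\frac{\pi}{\sinh(\pi/2)},\qquad \nu(b)=-\frac1{c_0}\frac d{db}\big[e^{-ib}\chi(b/M)\big].$$

Integration by parts gives

$$\int\nu(b)\tanh(s+b)\,db=\frac{e^{is}}{c_0}\int\operatorname{sech}^2(v)e^{-iv}\chi\Big(\frac{s-v}M\Big)dv=e^{is}\chi(s/M)+r(s),$$

with $\|r\|_{C^2(\mathbb R)}\le C/M$.

Put $s=\langle a,u\rangle$ and integrate against $\hat g(a)$. The remainder contributes at most $CN/M$ in $C^2$. The main term equals $\int\hat\chi(t)\,g((1+t/M)u)\,dt$. We have

$$\|g((1+t/M)\,\cdot)-g\|_{C^2}\le CN\big(|t|/M+t^2/M^2\big).$$

For $|t|\le M/2$ this follows from the mean value theorem and compact support, and otherwise from the triangle inequality. Since $\hat\chi$ decays rapidly and has integral $1$, the main term is within $CN/M$ of $g$.

Restricting $a$ to $[-M,M]^d$ costs at most $C\int_{|a|>M}(1+|a|^2)|\hat g|\le CN/M$. Take $\lambda(a,b)=\operatorname{Re}(\hat g(a)\nu(b))$. ∎

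Now draw $(a_k,b_k)$ uniformly from $Q$, and set

$$w_k^\circ=|Q|\,\lambda(a_k,b_k)/\sqrt m.\tag{12}$$

Then $\|w^\circ\|\le R:=CN|Q|$. The resulting network is an average of $m$ independent functions. Each has $C^3$ norm at most $CRM^3$, and their mean is the integral in Lemma 4. For $\rho\ge1$, apply Hoeffding's inequality on a $1/m$-net of $\rho\mathbb B$. With probability at least $1-1/m$, the network differs from its mean by at most

$$CRM^3\sqrt{\log(\rho m)/m}\quad\text{in }C^2(\rho\mathbb B).\tag{13}$$

### E.3 Formal Proof of Theorem 3

It suffices to obtain error $C\varepsilon$ for small $\varepsilon$, and then to rescale $\varepsilon$. Put $\delta=\varepsilon^2$, and let $\zeta_r$ be a standard mollifier of radius $r$. We choose the parameters in order.

**Step 1: the discriminator.** Let $g=(1-\delta)\,f^**\zeta_\delta$. It is supported in $7\mathbb B$, and

$$\nabla^2g\preceq(1-\delta)I,\qquad \|g-f^*\|_\infty\le C\delta,\qquad \|g\|_{C^{d+4}}\le C\delta^{-d-4}.$$

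Choose a polynomial $M_D$ so that the error in Lemma 4 is at most $\delta/2$. Define $w^\circ$ by (12), and let $R_D\ge1$ be the corresponding radius.

Call a state *regular* if its output weights are feasible and the weights of each hidden neuron are within distance $1$ of their initial value. In a regular state,

$$|f|+|\nabla f|\le L:=CR_DM_D\quad\text{on }\mathbb R^d.$$

**Step 2: the generator.** The distributional Hessian of $\varphi$ is positive semidefinite. Its trace has mass at most $C$ on $2\mathbb B$, because $\varphi$ is $1$-Lipschitz. Thus $T$ has total variation at most $C$ there. Since $|T|\le1$,

$$\|T*\zeta_r-T\|_{L^2(\gamma)}^2\le2\|T*\zeta_r-T\|_{L^1(\gamma)}\le Cr.$$

Take $r$ to be a small multiple of $(\delta/L)^2$. Multiply $T*\zeta_r$ by a fixed cutoff that equals $1$ on $\mathbb B$ and is supported in $2\mathbb B$. Apply Lemma 4 to each coordinate, with a polynomial $M_G$ so large that the resulting integral is within $\delta/(2L)$ of $T$ in $L^2(\gamma)$. Formula (12) defines $W^\circ$ and a polynomial radius $R_G\ge1$. Every feasible generator takes values in $R_G\mathbb B$.

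**Step 3: the penalty.** Fix a regular state and $y\in R_G\mathbb B$. On $\mathbb B$, the function

$$h(x)=\Delta_f(x,y)-\tfrac12|x-y|^2$$

is at most $4LR_G$ and is $4LR_G$-Lipschitz. Partition $\mathbb B$ into $J\le Cr_1^{-d}$ cells of diameter at most $r_1$. If $T(z)$ lies in a cell of $\mu$-measure at least $1/\kappa$, then

$$h(T(z))\le\kappa\,\mathbb E_x[h(x)]_++4LR_Gr_1.$$

The remaining cells have total measure at most $J/\kappa$. Hence

$$\mathcal R_{\rm pair}\le4LR_G(r_1+J/\kappa)\le\delta$$

for suitable polynomial $1/r_1$ and $\kappa$.

**Step 4: the logistic loss.** Replacing $\ell_0$ by $\ell_\beta$ multiplies the adversarial part of each gradient by a factor within $\beta L$ of $1$. In a regular state, this changes $\xi$ by at most $\beta L(4L+2LR_G)$. Set $\beta_0=\delta/(6L^2R_G)$, so that the change is at most $\delta$.

**Step 5: step size and width.** There is a polynomial $P$ such that, in every regular state, both output-layer gradients have norm at most $P$, and the gradient of each hidden neuron has norm at most $P/\sqrt m$. The second bound holds because that gradient contains the factor $w_k/\sqrt m$ or $W_k/\sqrt m$, and all its other factors are polynomial. Set

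$$\eta=\delta/P^2,\qquad K=\big\lceil2(R_D^2+R_G^2)/(\eta\delta)\big\rceil.$$

If $m\ge(K\eta P)^2$, induction shows that all states up to step $K$ are regular. Each hidden neuron moves by at most $K\eta P/\sqrt m$.

Let $f_t^\circ,G_t^\circ$ be the networks with output weights $w^\circ,W^\circ$ and the hidden weights of step $t$. They differ from their initial versions by at most a polynomial times $m^{-1/2}$, in $C^2(R_G\mathbb B)$. Combine this with (13). We obtain a polynomial $m_0$ and, for $m\ge m_0$, an event $\Omega$ of probability at least $1-(d+1)/m$, determined by the initialization, on which

$$\|f_t^\circ-g\|_{C^2(R_G\mathbb B)}\le\delta,\qquad \|G_t^\circ-T\|_{L^2(\gamma)}\le\delta/L\qquad(t\le K).\tag{14}$$

**Step 6: the Lyapunov argument.** Condition on an initialization in $\Omega$. By (14), on $R_G\mathbb B$ we have $\nabla^2f_t^\circ\preceq I$ and $|f_t^\circ-f^*|\le C\delta$. So Lemma 1 applies at each step, with the current features. Cauchy–Schwarz and Lemma 3 give, for small $\delta$,

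$$\mathcal R_{\rm fit}\le\big(L+1+\|G_t\|_{L^2(\gamma)}\big)\frac\delta L\le C\delta+\tfrac12S(G_t).$$

Together with Steps 3 and 4, this yields

$$\mathbb E_t\xi_t\ge\tfrac12S(G_t)-C\delta.$$

The function $V$ involves only the output weights, so (5) remains valid while the features move. Since $V_0\le2(R_D^2+R_G^2)$, summing (5) gives

$$\frac1{2K}\sum_{t<K}\mathbb E\,S(G_t)\le\frac{V_0}{\eta K}+\eta P^2+C\delta\le C\delta.$$

Lemma 3 with $h=\varepsilon$ now bounds the average expected $L^1$ error by $C\varepsilon$.

Outside $\Omega$ the error is at most $R_G+1$, which contributes at most $\varepsilon$ after a polynomial increase of $m_0$. Finally, $(G_t(z),T(z))$ is a coupling of $(G_t)_\#\gamma$ and $\mu$, which gives the bound on $W_1$. ∎
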